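# The Minimax Sample Complexity of max@k Reinforcement Learning up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

In max@k reinforcement learning, an agent plays $K$ rollouts of length $H$ and is scored by the best one. Poiani, Bernasconi and Celli (2026) found the sample complexity of this problem with a generative model, up to logarithmic factors, for time-homogeneous MDPs and small errors $\epsilon$. We determine it up to universal constants for non-adaptive sampling, for every $\epsilon$ up to a constant fraction of $H$, with and without time homogeneity. The two rates are, respectively,
$$\Theta\Big(\frac{KSAH^3}{\epsilon^2}\log\frac{SA}{\delta}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{KSAH^3}{\epsilon^2}\Big(H\log A+\log\frac S\delta\Big)\Big).$$
Neither contains a burn-in term or a logarithm of $K$, $H$ or $1/\epsilon$. The lower bounds extend to adaptive sampling with $\log A$ replaced by a constant. Planning in the empirical model attains the second rate at every accuracy, and the first with $O(KS^2AH)$ extra samples. A second algorithm, which is not computationally efficient, needs no extra samples.

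## 1 Introduction

Reasoning models are often allowed several attempts at a task and judged on their best attempt. Poiani et al. (2026) formalize this as the max@k objective in a finite-horizon Markov decision process (MDP) with $S$ states and $A$ actions. They show that an optimal policy needs to remember only the best earlier return and the reward collected in the current rollout.

For learning an $\epsilon$-optimal policy with probability $1-\delta$ in a time-homogeneous MDP, they prove the bounds
$$\Omega\Big(\frac{KSAH^3}{\epsilon^2}\log\frac1\delta\Big)\qquad\text{and}\qquad\widetilde O\Big(\Big(K^2S^2AH^2+\frac{KSAH^3}{\epsilon^2}\Big)\log\frac1\delta\Big).$$
These agree only when $\epsilon\lesssim\sqrt{H/(SK)}$, and then only up to a logarithm of $SAKH/\epsilon$. For time-inhomogeneous MDPs their upper bound is $H$ times larger, and they give no matching lower bound.

We close these gaps for algorithms that, like theirs, fix their queries in advance. Let
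$$L_{\rm hom}=\log(SA/\delta),\qquad L_{\rm inh}=H\log A+\log(S/\delta).$$
Our contributions are the following.

1. In Section 3 we prove a chaining inequality for Bellman errors. It replaces the union bound over augmented states, which is where the logarithms of $K$, $H$ and $1/\epsilon$ come from.
2. In Section 4.2 we show that $\Omega(KSAH^3L/\epsilon^2)$ samples are necessary, where $L$ is $L_{\rm hom}$ or $L_{\rm inh}$ according to the model (Theorem 1). This holds even if the learner may return any history-dependent policy.
3. In Section 4.3 we show that the polynomial-time algorithm of Poiani et al. matches the inhomogeneous lower bound at every accuracy. It matches the homogeneous one up to an additive $O(KS^2AH)$, which is smaller than the earlier burn-in by a factor of at least $KH$ (Theorem 2).
4. In the same section we remove this additive term, using a policy that keeps learning while it is executed (Theorem 3).

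Two questions remain open. First, adaptive sampling might save the terms in $\log A$. Our bounds are tight for adaptive algorithms when $A$ is bounded, and in the homogeneous case whenever $A\le(S/\delta)^{O(1)}$. Second, Theorem 3 is purely statistical: its algorithm is not efficient and its output uses the full history.

**Additional Related Works.** For discounted MDPs, the range of accuracies with near-optimal sample complexity was enlarged in turn by Azar et al. (2013), Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2020). The last paper also gives $\widetilde O(SAH^4/\epsilon^2)$ for inhomogeneous finite-horizon MDPs with $K=1$. Closest in aim to our work, Zurek and Chen (2026) settle the discounted and average-reward problems up to constants, also for non-adaptive sampling. Their argument decouples one row of the kernel through a scalar parameter, whereas here a row is shared by many augmented states. Zamir et al. (2026) remove the logarithms from online episodic regret when the number of episodes is large. To our knowledge, our two rates are new even for $K=1$.

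The proofs build on several known ideas. Summing variances along a trajectory follows Azar et al. (2013) and the variance lemma of Poiani et al. (2026). Chaining was combined with information measures by Asadi et al. (2018), and with random approximations by Zhou et al. (2022). Theorem 3 uses the information ratio of Russo and Van Roy (2016) and its dual, exploration by optimization (Lattimore and György, 2021), in the high-probability Hellinger form of Foster et al. (2022).

## 2 Preliminaries

**Markov Decision Process.** An MDP has a state set $\mathcal S$, an action set $\mathcal A$, kernels $p_h(\cdot\mid s,a)$ and rewards $r_h(s,a)\in[0,1]$, for $h\in[H]$. It is *time-homogeneous* if $p_h=p$ and $r_h=r$ for all $h$. We assume $S,A,H\ge2$ and $K\ge1$.

**The max@k Decision Process.** The agent plays $K$ rollouts from a common initial state $s_1$. A policy may randomize and may use everything observed so far, including $s_1$. Its value $J(\pi,s_1)$ is the expected maximum of the $K$ returns, and $J^\star(s_1)=\sup_\pi J(\pi,s_1)$.

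Let $T=KH$, and index step $h$ of rollout $i$ by $t=(i-1)H+h$. At time $t$ the agent is in $s_t$, plays $a_t$, earns $r_t$, and observes $s'_t\sim p_h(\cdot\mid s_t,a_t)$. Then $s_{t+1}=s'_t$ if $h<H$, and $s_{t+1}=s_1$ otherwise.

The *compressed history* is $x_t=(s_t,M_t,G_t)$. Here $M_t$ is the best return among completed rollouts (initially $0$), and $G_t$ is the reward collected in the current rollout before time $t$. The final score is $M_{T+1}$.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $Pf$ for the mean of $f$ under $P$. The squared Hellinger distance is $D(P,P')=1-\sum_\omega\sqrt{P(\omega)P'(\omega)}$.

## 3 Planning

We first recall the dynamic program of Poiani et al. (2026), and then state the two facts about it on which our upper bounds rest. Proofs are in Appendix A.

### 3.1 Dynamic Programming on Compressed Histories

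Fix $s_1$. For real $M,G$, set $U_{K+1}(M)=V_{T+1}(s,M,G)=M$ and
$$
\begin{aligned}
W_t(s',M,G)&=\begin{cases}V_{t+1}(s',M,G),&h<H,\\ U_{i+1}(\max\{M,G\}),&h=H,\end{cases}\\
Q_t(s,a,M,G)&=\sum_{s'}p_h(s'\mid s,a)\,W_t(s',M,G+r_h(s,a)),\\
V_t&=\max_aQ_t,\qquad U_i(M)=V_{(i-1)H+1}(s_1,M,0).
\end{aligned}\tag{1}
$$
By backward induction, all these functions are convex and nondecreasing in $(M,G)$, and $1$-Lipschitz for the maximum norm.

Along a trajectory, let $\xi_t=V_{t+1}(x_{t+1})-Q_t(x_t,a_t)$ and $\mathrm{gap}_t=V_t(x_t)-Q_t(x_t,a_t)\ge0$. Telescoping gives
$$M_{T+1}-V_{t_0}(x_{t_0})=\sum_{t\ge t_0}\xi_t-\sum_{t\ge t_0}\mathrm{gap}_t.\tag{2}$$
This identity is pathwise, so it also holds when (1) is computed from an incorrect kernel. With the true kernel each $\xi_t$ has mean zero. Hence the greedy policy $\pi^\star$ is optimal, and the suboptimality of any policy is $\mathbb E\sum_t\mathrm{gap}_t$.

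**Rounding.** Given $\epsilon\in(0,H]$, let $n$ be the least integer with $2^{-n}\le\epsilon/(4H^2)$. Divide each reward by $H$ and round it down to a multiple of $2^{-n}$. A rounded return, multiplied by $H$, is within $\epsilon/4$ of the original return. So it suffices to solve the rounded problem to accuracy
$$\bar\epsilon=\epsilon/(2H).$$
In the rest of this section and in all proofs of upper bounds, rewards are the rounded ones, and returns lie in $[0,1]$.

### 3.2 Bellman Errors at Several Scales

We approximate the predictions $Q_t(x_t,a_t)$ and the outcomes $V_{t+1}(x_{t+1})$ at the scales $\gamma_\ell=2^{2-\ell}$. A *ladder* is a family of random variables $X_t^\ell,Z_t^\ell\in[0,2]$, for $t\in[T]$ and $0\le\ell\le N$, such that $X^0_t=Z^0_t=0$ and, for every $\ell\ge1$,

- **(L1)** $|X_t^\ell-X_t^{\ell-1}|\le\gamma_\ell$ and $|Z_t^\ell-Z_t^{\ell-1}|\le\gamma_\ell$ for all $t$;
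- **(L2)** $\sum_{t<T}(X_{t+1}^\ell-Z_t^\ell)_+\le1$.

Let $\mathcal G_t^\ell$ be any $\sigma$-field for which $X_t^\ell-X_t^{\ell-1}$ is measurable. These fields need not be nested. Define
$$\zeta_t^\ell=(Z_t^\ell-Z_t^{\ell-1})-(X_t^\ell-X_t^{\ell-1}),\qquad v_\ell=\sum_t\mathbb E(\zeta_t^\ell)^2,$$
$$b_\ell=\sum_t\mathbb E\big|\mathbb E[\zeta_t^\ell\mid\mathcal G_t^\ell]\big|,\qquad B=\sum_{\ell=1}^N b_\ell.$$

**Proposition 1 (Chaining of Bellman Errors).** *Every ladder satisfies $v_\ell\le\gamma_\ell(18+6B)$. Suppose in addition that there are $\beta_\ell\ge0$ with*
$$b_\ell\le\sqrt{\beta_\ell v_\ell}+\gamma_\ell\beta_\ell\qquad\text{for all }\ell,\tag{3}$$
*and that $\Sigma:=\sum_\ell\sqrt{\gamma_\ell\beta_\ell}\le1$. Then $\big|\mathbb E\sum_t(Z_t^N-X_t^N)\big|\le17\Sigma$.*

One can think of $\beta_\ell$ as the statistical cost of scale $\ell$. This cost is discounted geometrically, so neither the number of scales nor the number of steps enters the conclusion.

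One ladder is obtained by blurring $(M_t,G_t)$. For $0\le\ell\le n$, draw $(\theta_\ell,\theta'_\ell)$ uniformly from $(2^{-n}\mathbb Z\cap[0,2^{-\ell}))^2$, independently across $\ell$ and independently of everything else. Note that $\theta_n=\theta_n'=0$. Define the blurred pairs and, for $\ell\ge1$, the *labels*
$$z_t^\ell=(M_t+\theta_\ell,\;G_t-\theta'_\ell),\qquad Y_t^\ell=(s_t,a_t,z_t^\ell,z_t^{\ell-1}).$$
Labels lie in $\mathcal Y=\mathcal S\times\mathcal A\times\mathcal Z^2$, where $\mathcal Z=(2^{-n}\mathbb Z)^2\cap([0,2)\times[-1,1))$.

**Proposition 2 (Blurred Histories).** *Along any trajectory,*
$$X_t^\ell=Q_t(s_t,a_t,z_t^\ell),\qquad Z_t^\ell=W_t\big(s'_t,z_t^\ell+(0,r_t)\big),\qquad1\le\ell\le n,$$
*form a ladder with $Z_t^n-X_t^n=\xi_t$. Given the trajectory, each value of $Y_t^\ell$ has probability at most $\Gamma_\ell/|\mathcal Y|$, where $\Gamma_\ell=4SA\,16^\ell$.*

Call $(t_0,x)$ *admissible* if $x=(s,M,G)$, where $M\in[0,1]$ and $G\in[0,(h-1)/H]$ are multiples of $2^{-n}$, and $h$ is the step of $t_0$. Both propositions hold, with the same proofs, for trajectories started at any admissible point.

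## 4 Learning

### 4.1 PAC Framework

The rewards are known and the kernel is not. A query $(s,a,h)$ returns an independent draw from $p_h(\cdot\mid s,a)$. In the homogeneous model a query is just a pair $(s,a)$. After $\tau$ queries, the algorithm returns a policy $\hat\pi$. It is *$(\epsilon,\delta)$-correct* if, on every MDP of the model,
$$\mathbb P\big(J^\star(s)-J(\hat\pi,s)\le\epsilon\ \text{ for all }s\in\mathcal S\big)\ge1-\delta.$$
It is *non-adaptive* if its queries are fixed in advance.

### 4.2 Lower Bound

**Theorem 1 (Lower Bound).** *Let $\epsilon\le H/3072$ and $\delta\le1/16$. Every $(\epsilon,\delta)$-correct algorithm satisfies $\mathbb E[\tau]\ge cKSAH^3L/\epsilon^2$ on some MDP, with $L$ as follows.*

| | non-adaptive | adaptive |
|---|---|---|
| time-homogeneous | $\log(SA/\delta)$ | $\log(S/\delta)$ |
| time-inhomogeneous | $H\log A+\log(S/\delta)$ | $H+\log(S/\delta)$ |

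**Results.** The extra factor $H$ of the inhomogeneous model is necessary for every $K$. The theorem also covers arbitrary output policies, whereas the earlier lower bound was proved for policies that use only the compressed history. This makes it comparable with Theorem 3.

**Technical Remarks.** We use the rare-success MDPs of Poiani et al. (2026), with success probabilities arranged as in the bandit bound of Mannor and Tsitsiklis (2004). Until its first success a policy observes nothing that depends on the instance, so a good policy must already encode the best actions. The factor $\log S$ appears because all initial states must be solved at once, much as in computation with noisy queries (Feige et al., 1994).

### 4.3 Algorithms

The *plug-in algorithm* draws $m$ samples for each possible query, solves (1) with the empirical kernel and the rounded rewards, and returns the greedy policy. Apart from the choice of grid, this is the algorithm of Poiani et al. (2026). For each initial state, planning takes $O(KS^2AH^5/\epsilon^2)$ operations and gives a deterministic function of the compressed history.

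**Theorem 2 (Plug-in Upper Bound).** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. For a suitable $m$, the plug-in algorithm is $(\epsilon,\delta)$-correct and uses at most*

*(a) $CKSAH^3L_{\rm inh}/\epsilon^2$ samples in the time-inhomogeneous model;*

*(b) $CKSAH^3L_{\rm hom}/\epsilon^2+CKS^2AH$ samples in the time-homogeneous model.*

**Theorem 3 (Upper Bound at Every Accuracy).** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. In the time-homogeneous model there is a non-adaptive $(\epsilon,\delta)$-correct algorithm that uses at most $CKSAH^3L_{\rm hom}/\epsilon^2$ samples.*

**Results.** Theorems 1, 2(a) and 3 give the two rates in the abstract. In the inhomogeneous rate, $H$ and $\log(1/\delta)$ are added, so the earlier term $KSAH^4\epsilon^{-2}\log(1/\delta)$ can be too large by a factor of order $H$. In the homogeneous model, the plug-in algorithm is optimal up to constants whenever $\epsilon\le cH/\sqrt S$, a range that does not shrink with $K$.

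**Technical Remarks.** The difficulty in all three upper bounds is that the same samples are reused in every rollout. For Theorem 2(a), later rollouts affect the current one only through a convex utility of its return, and we chain over all such utilities. For Theorem 2(b), we use blurred histories and a self-bounding argument.

For Theorem 3, we first consider a Bayesian agent that updates its posterior during execution. Such an agent can lose value only if the labels of the optimal trajectory help to predict the next transition. In that case, by Bayes' rule, a fresh sample helps to predict the labels. Proposition 2 limits the total progress in predicting labels to $O(\log(SA))$. A minimax argument then removes the prior.

## A Proofs of Section 3: Planning

### A.1 Proof of Proposition 1

**Lemma 1 (Variance Lemma).** *Suppose $|d_t|,|e_t|\le\gamma$ and $d_t$ is $\mathcal G_t$-measurable. Then $\zeta_t=e_t-d_t$ satisfies*
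$$\sum_t\mathbb E\zeta_t^2\le\gamma^2+2\gamma\,\mathbb E\sum_{t<T}|d_{t+1}-e_t|+2\gamma\sum_t\mathbb E\big|\mathbb E[\zeta_t\mid\mathcal G_t]\big|.$$

*Proof.* Since $\zeta_t^2=e_t^2-d_t^2-2d_t\zeta_t$,
$$\sum_t\zeta_t^2=e_T^2-d_1^2+\sum_{t<T}(e_t^2-d_{t+1}^2)-2\sum_td_t\zeta_t.$$
Use $|e_t^2-d_{t+1}^2|\le2\gamma|d_{t+1}-e_t|$, and condition each term of the last sum on $\mathcal G_t$. ∎

*Proof of Proposition 1.* We have $Z_t^\ell-X_t^\ell=\sum_{j\le\ell}\zeta_t^j$. So $|\mathbb E\sum_t(Z_t^\ell-X_t^\ell)|\le B$ for every $\ell$. The identity $|y|=2y_+-y$ gives
$$\sum_{t<T}|X_{t+1}^\ell-Z_t^\ell|=2\sum_{t<T}(X_{t+1}^\ell-Z_t^\ell)_++X_1^\ell-Z_T^\ell+\sum_t(Z_t^\ell-X_t^\ell).$$
By (L2), this has mean at most $4+B$. Apply Lemma 1 to $d_t=X_t^\ell-X_t^{\ell-1}$ and $e_t=Z_t^\ell-Z_t^{\ell-1}$. Since $\gamma_\ell\le2$,
$$v_\ell\le\gamma_\ell^2+4\gamma_\ell(4+B)+2\gamma_\ell B\le\gamma_\ell(18+6B).$$
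Summing (3) over $\ell$ now yields
$$B\le\Sigma\sqrt{18+6B}+\Sigma^2\le\sqrt{18}\,\Sigma+B/2+4\Sigma^2.$$
For $\Sigma\le1$ this gives $B\le17\Sigma$. ∎

### A.2 Proof of Proposition 2

Let $M\in[0,2]$. Backward induction shows that $Q_t\in[0,2]$ if $G\le(h-1)/H$, and that $W_t\in[0,2]$ if $G\le h/H$. This gives the range condition and (L1) for $\ell=1$. For $\ell\ge2$, (L1) follows from the Lipschitz property and $\|z_t^\ell-z_t^{\ell-1}\|_\infty\le2^{1-\ell}$. These bounds hold for every value of $s'_t$.

We turn to (L2). If $h<H$, then $Z_t^\ell=V_{t+1}(s_{t+1},z_{t+1}^\ell)\ge X_{t+1}^\ell$. If $h=H$, monotonicity gives
$$Z_t^\ell\ge U_{i+1}(M_t+\theta_\ell),\qquad X_{t+1}^\ell\le V_{t+1}(s_1,M_{t+1}+\theta_\ell,0)=U_{i+1}(M_{t+1}+\theta_\ell).$$
In both cases $(X_{t+1}^\ell-Z_t^\ell)_+\le M_{t+1}-M_t$, and these increments sum to at most $1$.

Finally, given the trajectory, $Y_t^\ell$ is uniform on $4^{n-\ell}\cdot4^{n-\ell+1}$ points, while $|\mathcal Y|=SA\,4^{2n+2}$. ∎

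## B Proofs of Section 4: Learning

Lemmas 4–7, which collect standard tools, are in Appendix C. A hat marks a quantity computed from the empirical kernel $\hat p$.

### B.1 Proof of Theorem 1

Here rewards are on their original scale. We may assume that $\mathbb E[\tau]$ is finite on every instance.

**Step 1: Instances.** Put
$$H'=\lfloor H/2\rfloor\ge H/3,\qquad p_0=\frac1{12T},\qquad\Delta=\frac{256\,\epsilon}{KH^2}\le p_0.$$
One state $g$ is absorbing and has reward $1$. Every other state has reward $0$, and each action there either moves to $g$ (a *success*) or stays.

In the homogeneous family, a *cell* is a state $s\ne g$. In the inhomogeneous family, a cell is a pair $(s,h)$ with $s\ne g$ and $h\le H'$, and all success probabilities at steps $h>H'$ equal $p_0$. Let $\mathcal C$ be the set of cells.

An instance is indexed by $\sigma\in[A]^{\mathcal C}$. In cell $u$, action $1$ succeeds with probability $p_0+\Delta$. If $\sigma_u\ne1$, action $\sigma_u$ succeeds with probability $p_0+2\Delta$. All other actions succeed with probability $p_0$. Thus $\sigma_u$ is the best action, by a margin of at least $\Delta$.

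Let $\sigma^{u\to a}$ be $\sigma$ with coordinate $u$ set to $a$, and let $\tau(u,a)$ count the queries to action $a$ in cell $u$. The instances $\sigma^{u\to1}$ and $\sigma^{u\to a}$ differ only at $(u,a)$. The KL divergence of one such sample is, in either direction, at most
$$\frac{4\Delta^2}{p_0(1-3p_0)}\le\kappa:=\frac{6\Delta^2}{p_0}=\frac{C\epsilon^2}{KH^3}.$$

**Step 2: Reading $\sigma$ from a policy.** Fix a policy $\pi$ and an initial state $s\ne g$. Let $\mathbb P_0$ be the law of its actions when successes never occur. This law does not depend on $\sigma$. Let $E_t$ be the event that there is no success before time $t$. Summing over action sequences gives
$$\mathbb P_\sigma(E_t,\,a_t=a)\ge(1-3p_0)^T\,\mathbb P_0(a_t=a)\ge\tfrac34\mathbb P_0(a_t=a).$$

Suppose $E_t$ holds and $h\le H'$. The optimal value after a success is at least $H-h\ge H/2$. After a failure it is at most $3p_0TH=H/4$. So $\mathrm{gap}_t\ge H\Delta/4$ unless $a_t$ is the best action.

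Let $e_s$ be the $\mathbb P_0$-probability of missing the best action, averaged over the $KH'$ times with $h\le H'$. By (2),
$$J^\star(s)-J(\pi,s)\ge\tfrac3{16}H\Delta\,KH'e_s\ge16\epsilon\,e_s.$$
Hence an $\epsilon$-optimal policy has $e_s\le1/16$ for every $s\neq g$.

For a cell $u$, start $\hat\pi$ at the state of $u$. Let $\alpha_u$ be the $\mathbb P_0$-law of $a_t$, averaged over those times with $h\le H'$ that belong to $u$. This distribution is a function of $\hat\pi$ alone.

**Step 3: The factor $\log(S/\delta)$.** Use the homogeneous family, which belongs to both models. Let $\hat\sigma_s$ be the mode of $\alpha_s$. By Step 2, $\mathbb P_\sigma(\hat\sigma=\sigma)\ge1-\delta$ for all $\sigma$.

Put $j=\lceil(S-1)/2\rceil\ge S/3$. Consider the triples $(\sigma,s,a)$ in which $\sigma$ has exactly $j-1$ coordinates different from $1$, $\sigma_s=1$, and $a\ne1$. With $\sigma'=\sigma^{s\to a}$, Lemma 6 gives
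$$\kappa\,\mathbb E_\sigma\tau(s,a)\ge(1-\delta)\log\frac1{\mathbb P_{\sigma'}(\hat\sigma=\sigma)}-\log2.$$
Each $\sigma'$ arises from exactly $j$ triples. The corresponding $j$ events $\{\hat\sigma=\sigma\}$ are disjoint, and each is an error under $\sigma'$. So the average of $\mathbb P_{\sigma'}(\hat\sigma=\sigma)$ over all triples is at most $\delta/j$.

By Jensen's inequality, the average of $\kappa\,\mathbb E_\sigma\tau(s,a)$ is at least
$$\tfrac{15}{16}\log\frac S{3\delta}-\log2\ge\tfrac13\log\frac S\delta,$$
where we used $S/\delta\ge32$. Each $\sigma$ appears with $(S-j)(A-1)\ge SA/4$ pairs $(s,a)$. Thus some $\sigma$ has $\mathbb E_\sigma\tau\ge cSA\log(S/\delta)/\kappa$.

**Step 4: The factors $H$ and $\log A$.** Take either family and draw $\tilde\sigma_u\sim\alpha_u$. By Step 2, for every $\sigma$,
$$\frac1{|\mathcal C|}\sum_u\mathbb P_\sigma(\tilde\sigma_u\ne\sigma_u)\le\delta+\frac1{16}\le\frac18.\tag{4}$$

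For an adaptive algorithm, draw the $\sigma_u$ independently, equal to $1$ with probability $1/2$ and otherwise uniform on the other actions. For $a\ne1$, Lemma 6 gives
$$\mathbb P_{\sigma^{u\to1}}(\tilde\sigma_u\ne1)+\mathbb P_{\sigma^{u\to a}}(\tilde\sigma_u\ne a)\ge\tfrac12\exp\big(-\kappa\,\mathbb E_{\sigma^{u\to1}}\tau(u,a)\big).$$
Averaged over $\sigma$, $u$ and $a\ne1$, the left side is at most $1/4$ by (4). By Jensen's inequality, the average of $\mathbb E_{\sigma^{u\to1}}\tau(u,a)$ is then at least $(\log2)/\kappa$. Since $\sigma_u=1$ with probability $1/2$, the prior mean of $\tau$ is at least $|\mathcal C|(A-1)(\log2)/(2\kappa)$.

For a non-adaptive algorithm, draw $\sigma$ uniformly. Samples from other cells are independent of $\sigma_u$ and of the samples from $u$. Taking the law under $\sigma_u=1$ as a reference measure, we get
$$I(\sigma_u;\tilde\sigma_u)\le\frac\kappa A\sum_a\tau(u,a).$$
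Let $h_2$ be the binary entropy. By Fano's inequality, (4) and the concavity of $h_2$, the left side averages over $u$ to at least $\frac78\log A-h_2(\frac18)\ge\frac14\log A$. Hence $\tau\ge|\mathcal C|A\log A/(4\kappa)$.

We have $|\mathcal C|\ge S/2$ in the homogeneous family and $|\mathcal C|\ge SH/6$ in the inhomogeneous one. Taking the larger of the bounds from Steps 3 and 4 proves all four cases. ∎

### B.2 Proof of Theorem 2(a)

**Step 1: Utilities.** For $u:[0,1]\to[0,1]$, define the empirical one-rollout problem by
$$\hat V^u_{H+1}(s,G)=u(G),\qquad\hat Q_h^u(s,a,G)=\hat p_h(\cdot\mid s,a)\,\hat V_{h+1}^u(\cdot,G+r_h(s,a)),\qquad\hat V_h^u=\max_a\hat Q_h^u.$$
These quantities are nondecreasing in $u$, and $1$-Lipschitz in $u$ for the supremum norm.

Let $\mathcal U$ be the class of convex $1$-Lipschitz functions $[0,1]\to[0,1]$. For $\ell\ge1$, take a $2^{-\ell-1}$-net of $\mathcal U$ from Lemma 7(i), and replace each element $f$ by $(f-2^{-\ell-1})_+$. The resulting set $\mathcal N_\ell$ has $\log|\mathcal N_\ell|\le C2^{\ell/2}$. Every $u\in\mathcal U$ has an approximation $u^\ell\in\mathcal N_\ell$ with
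$$0\le u^\ell\le u\le u^\ell+2^{-\ell}.$$
The same holds for $\ell=0$ with $\mathcal N_0=\{0\}$.

**Step 2: Good event.** Fix $(u,u')\in\mathcal N_\ell\times\mathcal N_{\ell-1}$ with $\|u-u'\|_\infty\le\gamma_\ell$. Let $\Lambda_h(s,a,G)$ be the index of Lemma 4 for the samples at $(s,a,h)$, the bound $\gamma_\ell$, and the function
$$g=(\hat V_{h+1}^u-\hat V_{h+1}^{u'})(\cdot,G+r_h(s,a)).$$
Treat these indices as rewards in the true MDP. That is, set $\Psi_{H+1}=0$ and
$$\Psi_h(s,G)=\max_a\big[\Lambda_h(s,a,G)+p_h(\cdot\mid s,a)\,\Psi_{h+1}(\cdot,G+r_h(s,a))\big].$$
Jensen's inequality gives
$$e^{\Psi_h(s,G)/2}\le\sum_ae^{\Lambda_h(s,a,G)/2}\sum_{s'}p_h(s'\mid s,a)\,e^{\Psi_{h+1}(s',G+r_h(s,a))/2}.$$
Both $g$ and $\Psi_{h+1}$ depend only on samples from steps after $h$. Conditioning on those samples and using Lemma 4, we obtain $\mathbb Ee^{\Psi_1(s,0)/2}\le(3A)^H$ by induction.

By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $s$, all $\ell\ge1$ and all such pairs,
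$$\Psi_1(s,0)\le\psi_\ell:=2\log\frac{(3A)^HS\,2^\ell\,|\mathcal N_\ell||\mathcal N_{\ell-1}|}{\delta}\le C\big(L_{\rm inh}+2^{\ell/2}\big).$$
From now on, fix samples for which this holds.

**Step 3: The ladder.** Run any policy in the true MDP from $s_1$. Let $M^{(i)}$ be the best return before rollout $i$, and put
$$u_i(G)=\hat U_{i+1}(\max\{M^{(i)},G\})-\hat U_{i+1}(M^{(i)}).$$
Then $u_i\in\mathcal U$, and during rollout $i$ we have $\hat Q_t=\hat U_{i+1}(M^{(i)})+\hat Q_h^{u_i}$. Define
$$X_t^\ell=\hat Q_h^{u_i^\ell}(s_t,a_t,G_t),\qquad Z_t^\ell=\hat V_{h+1}^{u_i^\ell}(s'_t,G_t+r_t).$$
Condition (L1) holds, and $Z_t^\ell-X_t^\ell\to\hat\xi_t$ uniformly as $\ell\to\infty$.

For (L2), note that $X_{t+1}^\ell\le Z_t^\ell$ inside a rollout. At the first step of rollout $i$, the preceding $Z^\ell$ is nonnegative, and
$$X_t^\ell\le\hat V_1^{u_i}(s_1,0)=\hat U_i(M^{(i)})-\hat U_{i+1}(M^{(i)}).$$
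These upper bounds are nonnegative. Their sum over $i$ is
$$\hat U_1(0)-M^{(K+1)}+\sum_{i=1}^K\big[\hat U_{i+1}(M^{(i+1)})-\hat U_{i+1}(M^{(i)})\big]\le\hat U_1(0)\le1,$$
because each $\hat U_{i+1}$ is $1$-Lipschitz. This proves (L2).

**Step 4: Conclusion.** Let $\mathcal G_t^\ell$ be generated by the history up to and including $a_t$. Let $g$ and $\Lambda_t$ be the function and the index of Step 2 at $(s_t,a_t,G_t)$, for the pair $(u_i^\ell,u_i^{\ell-1})$. Then
$$\mathbb E[\zeta_t^\ell\mid\mathcal G_t^\ell]=(p_h-\hat p_h)g,\qquad\mathbb E[(\zeta_t^\ell)^2\mid\mathcal G_t^\ell]\ge\operatorname{Var}_{p_h}g.$$
The pair is fixed when rollout $i$ starts, and $\Psi_1$ bounds the expected sum of its indices under any policy. Therefore $\mathbb E\sum_t\Lambda_t\le K\psi_\ell$.

By the definition of the index and Cauchy–Schwarz, (3) holds with $\beta_\ell=2K\psi_\ell/m$. Moreover,
$$\Sigma=\sum_{\ell\ge1}\sqrt{\gamma_\ell\beta_\ell}\le C\sqrt{K/m}\,\sum_{\ell\ge1}2^{-\ell/2}\big(\sqrt{L_{\rm inh}}+2^{\ell/4}\big)\le C\sqrt{KL_{\rm inh}/m}.$$
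Choose $m=\lceil CKL_{\rm inh}/\bar\epsilon^2\rceil$ so that $34\Sigma\le\bar\epsilon$. Proposition 1, with $N\to\infty$, gives $|\mathbb E\sum_t\hat\xi_t|\le\bar\epsilon/2$ for every policy.

Now apply the empirical version of (2). Under $\pi^\star$ it gives $J^\star(s_1)\le\hat U_1(0)+\bar\epsilon/2$. Under $\hat\pi$, whose empirical gaps vanish, it gives $J(\hat\pi,s_1)\ge\hat U_1(0)-\bar\epsilon/2$. The algorithm uses $SAHm$ samples. ∎

### B.3 Proof of Theorem 2(b)

**Step 1: Good event.** For an initial state, a time $t$, a level $\ell$ and a label $y=(s,a,z,z')$, define from the true kernel
$$g_{t,\ell,y}=W_t\big(\cdot,z+(0,r(s,a))\big)-\mathbf 1\{\ell>1\}\,W_t\big(\cdot,z'+(0,r(s,a))\big).$$
By Appendix A.2, every label that can occur has $\|g_{t,\ell,y}\|_\infty\le\gamma_\ell$. When this bound holds, let $\Lambda_{t,\ell}(y)$ be the index of Lemma 4 for the samples at $(s,a)$. Otherwise set it to $0$.

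By Markov's inequality and Lemmas 4 and 5, with probability at least $1-\delta$, for all initial states and levels,
$$\frac1{T|\mathcal Y|}\sum_{t,y}e^{\Lambda_{t,\ell}(y)/2}\le\frac{6S\,2^\ell}\delta,\qquad\max_{s,a}D\big(\hat p(\cdot\mid s,a),p(\cdot\mid s,a)\big)\le D_0:=\frac{S+\log(2SA/\delta)}m.$$
Fix such samples and an initial state. Put $\beta_\ell=\frac{4T}m\log(6S2^\ell\Gamma_\ell/\delta)$. Then $\Sigma=\sum_\ell\sqrt{\gamma_\ell\beta_\ell}\le C\sqrt{TL_{\rm hom}/m}$. Choose $m=\lceil CT(L_{\rm hom}/\bar\epsilon^2+S)\rceil$ so that $24\Sigma\le\bar\epsilon$ and $TD_0\le1/800$.

**Step 2: Errors on the true value function.** Run any policy in the true MDP from an admissible point. Write $w_t=W_t(\cdot,M_t,G_t+r_t)$, and let $p,\hat p$ denote the rows at $(s_t,a_t)$. By Jensen's inequality and Proposition 2,
$$\exp\Big(\frac1{2T}\sum_{t\ge t_0}\mathbb E\Lambda_{t,\ell}(Y_t^\ell)\Big)\le\frac{\Gamma_\ell}{T|\mathcal Y|}\sum_{t,y}e^{\Lambda_{t,\ell}(y)/2}.$$
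Hence $\frac2m\sum_t\mathbb E\Lambda_{t,\ell}(Y_t^\ell)\le\beta_\ell$.

Consider the ladder of Proposition 2, with $\mathcal G_t^\ell$ generated by the offsets and the history through $a_t$. It is built from the true kernel, so $B=0$. Proposition 1 gives $\sum_t\mathbb E\operatorname{Var}_pg_{t,\ell,Y_t^\ell}=v_\ell\le18\gamma_\ell$. Since $w_t=\sum_\ell g_{t,\ell,Y_t^\ell}$, Cauchy–Schwarz yields
$$\mathbb E\sum_t|(\hat p-p)w_t|\le\sum_\ell\big(\sqrt{18\gamma_\ell\beta_\ell}+\gamma_\ell\beta_\ell\big)\le6\Sigma.\tag{5}$$

**Step 3: Errors on the empirical value function.** Let $\rho$ be the maximum of $\mathbb E\sum_{t\ge t_0}|(\hat p-p)\hat w_t|$ over admissible starting points and the two policies $\pi^\star,\hat\pi$, run in the true MDP. The conditional mean of $\hat\xi_t$ is $(p-\hat p)\hat w_t$. So (2) and its empirical version give, at each admissible point,
$$V-\hat V+\mathbb E_{\pi^\star}\sum_t\widehat{\mathrm{gap}}_t\le\rho,\qquad\hat V-V+\mathbb E_{\hat\pi}\sum_t\mathrm{gap}_t\le\rho.$$
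It follows that $|\hat V-V|\le\rho$, and therefore $\|\hat w_t-w_t\|_\infty\le\rho$. Both displayed sums of gaps are at most $2\rho$. In particular, $\hat\pi$ is $2\rho$-optimal.

Along either policy, put $d_t=(\hat Q_t-Q_t)(x_t,a_t)$ and $e_t=(\hat w_t-w_t)(s'_t)$. The following facts hold.

- We have $|e_t|\le\rho$ and $|d_t|\le|(\hat p-p)\hat w_t|+\rho\le2\rho$, by the definition of $\rho$ at $(t,x_t)$.
- We have $|d_{t+1}-e_t|=|\mathrm{gap}_{t+1}-\widehat{\mathrm{gap}}_{t+1}|$. One of the two gaps vanishes identically, so the expected sum is at most $2\rho$.
- The conditional mean of $e_t-d_t$ is $(p-\hat p)\hat w_t$.

Lemma 1 with $\gamma=2\rho$ gives
$$\mathbb E\sum_t\operatorname{Var}_p(\hat w_t-w_t)\le4\rho^2+8\rho^2+4\rho^2=16\rho^2.$$
Apply Lemma 5 to $\hat w_t-w_t$, centered under $p$, and use Cauchy–Schwarz:
$$\mathbb E\sum_t|(\hat p-p)(\hat w_t-w_t)|\le\sqrt{128\,TD_0}\,\rho+4TD_0\,\rho\le\rho/2.$$
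Together with (5), this gives $\rho\le6\Sigma+\rho/2$. Hence $2\rho\le24\Sigma\le\bar\epsilon$. The algorithm uses $SAm$ samples. ∎

### B.4 Proof of Theorem 3

**Proof roadmap.** We first allow the policy to see one transition from every state-action pair at each step. Lemma 2 bounds the Bayesian loss of such a policy by the information carried by the labels. Lemma 3 turns this into a prior-free rule for processing one sample from each pair. We then iterate the rule, and replace the extra observations by stored samples.

Fix $s_1$. A *table* is a map $\omega:\mathcal S\times\mathcal A\to\mathcal S$. Querying each pair once gives a table with law $P_p=\bigotimes_{s,a}p(\cdot\mid s,a)$. We generate trajectories from independent tables $\omega_1,\dots,\omega_T\sim P_p$ by setting $s'_t=\omega_t(s_t,a_t)$.

A *table policy* chooses $a_t$ as a function of $\omega_{<t}$. There are finitely many of them. For a mixture $\mu$ of table policies, let $R(\mu,p)$ be $J^\star(s_1)$ minus the value of $\mu$, both under $p$. This is linear in $\mu$, and it lies in $[0,1]$ by (2).

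For each $p$, fix a greedy optimal policy. Throughout this subsection, $Y_t^\ell$ is the label of *that policy's* trajectory. It is a function of $p$, $\omega_{<t}$ and the offsets. Let $\lambda_1,\dots,\lambda_n$ be the probability vector proportional to $2^{-\ell/2}$.

#### B.4.1 A Bayesian Bound

Let $\nu$ be a finitely supported prior. Draw $p\sim\nu$, and then the tables and the offsets. Let $\bar P_t$ be the law of $\omega_t$ given $\omega_{<t}$, and let $P_t^\ell$ be its law given $(\omega_{<t},Y_t^\ell)$. On null events, conditional laws are chosen arbitrarily. Define
$$\iota_\ell=\sum_t\mathbb E\,D(P_t^\ell,\bar P_t),\qquad\iota=\sum_\ell\lambda_\ell\iota_\ell.$$

**Lemma 2 (Loss and Information).** *Some table policy $\mu$ satisfies $\mathbb E_\nu R(\mu,p)\le238\sqrt\iota$.*

*Proof.* Run recursion (1) with the past tables as an extra argument, replacing its second line by
$$Q_t(s,a,M,G;\omega_{<t})=\sum_\omega\bar P_t(\omega)\,W_t\big(\omega(s,a),M,G+r(s,a);\,\omega_{<t},\omega\big).$$
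The greedy table policy $\mu$ has prior-averaged value $U_1(0)$. For each fixed sequence of tables, these functions keep the range, monotonicity and Lipschitz properties used in Appendix A.2. So Proposition 2 and identity (2) still apply.

Evaluate them along the trajectory of the optimal policy for $p$. By (2),
$$\mathbb E_\nu R(\mu,p)=\mathbb EM_{T+1}-U_1(0)\le\mathbb E\sum_t(Z_t^n-X_t^n).$$
Take $\mathcal G_t^\ell=\sigma(\omega_{<t},Y_t^\ell)$. This field determines a function $g$ on tables with $|g|\le\gamma_\ell$ such that
$$Z_t^\ell-Z_t^{\ell-1}=g(\omega_t),\qquad X_t^\ell-X_t^{\ell-1}=\bar P_tg.$$
Put $f=g-\bar P_tg$. Given $\mathcal G_t^\ell$, the variable $\zeta_t^\ell=f(\omega_t)$ has mean $(P_t^\ell-\bar P_t)f$ and second moment $P_t^\ell f^2$. Lemma 5 and Cauchy–Schwarz give
$$b_\ell\le\sqrt{8\iota_\ell v_\ell}+4\gamma_\ell\iota_\ell.$$
Thus (3) holds with $\beta_\ell=8\iota_\ell$, and $\Sigma=\sqrt{32}\sum_\ell2^{-\ell/2}\sqrt{\iota_\ell}\le14\sqrt\iota$. If $\Sigma\le1$, apply Proposition 1. Otherwise the claim follows from $R\le1$. ∎

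#### B.4.2 Removing the Prior

A *forecaster* $q$ specifies a strictly positive distribution $q_t^\ell(\cdot\mid\omega_{<t})$ on $\mathcal Y$ for each $t$, $\ell$ and $\omega_{<t}$. Its score under $p$ is
$$\Phi_p(q)=\sum_{t,\ell}\frac{\lambda_\ell}T\,\mathbb E_p\log\big(|\mathcal Y|\,q_t^\ell(Y_t^\ell\mid\omega_{<t})\big).$$
The uniform forecaster has score $0$. The offsets are independent of the tables, so Proposition 2 gives $\mathbb E_p[|\mathcal Y|\,q_t^\ell(Y_t^\ell\mid\omega_{<t})]\le\Gamma_\ell$. By Jensen's inequality, every forecaster satisfies
$$\Phi_p(q)\le\sum_\ell\lambda_\ell\log\Gamma_\ell\le\log(SA)+C.\tag{6}$$

**Lemma 3 (One Round).** *There is a universal $C_0\ge1$ with the following property. For every $\eta\in(0,\frac12]$ and every forecaster $q$, there are a mixture $\mu$ and forecasters $q[\omega]$, one for each table $\omega$, such that for all $p$,*
$$\mathbb E_{\omega\sim P_p}\exp\Big(\eta R(\mu,p)-\tfrac14\big(\Phi_p(q[\omega])-\Phi_p(q)\big)\Big)\le1+C_0\eta^2T.$$

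*Proof.* Use $xy\le(x^2+y^2)/2$, the bound $e^{2\eta R}\le1+4\eta R$, and Jensen's inequality. They show that the left side is at most
$$F_p=\frac12+2\eta R(\mu,p)+\frac12\sum_{t,\ell}\frac{\lambda_\ell}T\,\mathbb E_p\sqrt{\frac{q_t^\ell(Y_t^\ell\mid\omega_{<t})}{q[\omega_t]_t^\ell(Y_t^\ell\mid\omega_{<t})}}.$$
Here we replaced the fresh table $\omega$ by $\omega_t$. This is valid because, for fixed $p$, the table $\omega_t$ has law $P_p$ and is independent of $(\omega_{<t},Y_t^\ell)$.

Choose $\alpha\in(0,1)$ with $(1-\alpha)^{-1/2}\le1+\eta^2T$. Restrict all probabilities in each $q[\omega]$ to be at least $\alpha/|\mathcal Y|$. Then $(\mu,q[\cdot])$ ranges over a compact convex set, on which each $F_p$ is continuous and convex. By Lemma 7(ii), it suffices to achieve $\mathbb E_\nu F_p\le1+C_0\eta^2T$ for each finitely supported $\nu$.

Given $\nu$, take $\mu$ from Lemma 2. Fix $t,\ell,\omega_{<t}$ and drop them from the notation. Let $\nu(y)$ be the conditional law of the label, and let $\nu(y\mid\omega)$ be its law given also $\omega_t=\omega$. Let $P^y$ be the law of $\omega_t$ given the label $y$. Choose
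$$q[\omega](y)=(1-\alpha)\,\nu(y\mid\omega)+\alpha/|\mathcal Y|.$$
Bayes' rule and Cauchy–Schwarz give
$$
\begin{aligned}
\mathbb E\sqrt{\frac{q(Y)}{\nu(Y\mid\omega_t)}}&=\sum_{y,\omega}\bar P(\omega)\sqrt{q(y)\,\nu(y\mid\omega)}=\sum_y\sqrt{q(y)\nu(y)}\,\big(1-D(P^y,\bar P)\big)\\
&\le\Big(\sum_y\nu(y)\big(1-D(P^y,\bar P)\big)^2\Big)^{1/2}\le1-\frac12\sum_y\nu(y)\,D(P^y,\bar P).
\end{aligned}
$$
Replacing $\nu(\cdot\mid\omega)$ by $q[\omega]$ multiplies the left side by at most $1+\eta^2T$. Averaging over $t$, $\ell$ and $\omega_{<t}$, we obtain
$$\mathbb E_\nu F_p\le1+\eta^2T+476\,\eta\sqrt\iota-\frac\iota{4T}\le1+(1+476^2)\,\eta^2T.\qquad∎$$

#### B.4.3 Putting Everything Together

**Learning a mixture.** Start from the uniform forecaster $q^{(0)}$. In round $j=1,\dots,m$, apply Lemma 3 to $q^{(j-1)}$ to obtain a mixture $\mu_j$ and an update rule. Then query a fresh table $\omega^{(j)}$ and set $q^{(j)}=q^{(j-1)}[\omega^{(j)}]$. None of these choices uses $p$.

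Iterating Lemma 3 gives
$$\mathbb E\exp\Big(\eta\sum_{j=1}^mR(\mu_j,p)-\tfrac14\Phi_p(q^{(m)})\Big)\le e^{C_0\eta^2Tm}.$$
Let $\bar\mu=\frac1m\sum_j\mu_j$. By Markov's inequality and (6), with probability at least $1-\delta/(2S)$,
$$R(\bar\mu,p)\le C_0\eta T+\frac{CL_{\rm hom}}{\eta m}.$$
With $\eta=\bar\epsilon/(4C_0T)$ and $m=\lceil CTL_{\rm hom}/\bar\epsilon^2\rceil$, this is at most $\bar\epsilon/2$.

**Executing the mixture.** An ordinary policy observes only one entry of each table. Given a batch of $T$ spare tables, it can run $\bar\mu$ as follows. After step $t$, it overwrites entry $(s_t,a_t)$ of the $t$-th spare table with the observed $s'_t$, and passes the result to $\bar\mu$ as $\omega_t$.

The pair $(s_t,a_t)$ is chosen before that spare table is read. So if the batch is drawn from $P_p^{\otimes T}$, the tables passed to $\bar\mu$ are independent with law $P_p$. Each batch therefore defines a history-dependent policy whose value lies in $[0,1]$ and whose mean, over the batch, is the value of $\bar\mu$.

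The algorithm queries $m'=\lceil2\bar\epsilon^{-2}\log(2S/\delta)\rceil$ fresh batches. It returns the policy that picks one of them uniformly at random and runs $\bar\mu$ with it. By Hoeffding's inequality, with probability at least $1-\delta/(2S)$ this loses at most a further $\bar\epsilon/2$.

We carry out the construction for every initial state, on the same samples, and take a union bound. All queries are fixed in advance, and their number is
$$SA(m+Tm')\le\frac{CKSAH^3L_{\rm hom}}{\epsilon^2}.\qquad∎$$

## C Auxiliary Lemmas

**Lemma 4 (Bernstein Index).** *Let $\hat P$ be the empirical law of $m$ independent draws from $P$. Let $g$ be a fixed function with $|g|\le\gamma$, where $\gamma>0$. Define the index $\Lambda$ as the least $x\ge0$ with*
$$|(\hat P-P)g|\le\sqrt{2x\operatorname{Var}_P(g)/m}+\gamma x/m.$$
*Then $\mathbb Ee^{\Lambda/2}\le3$.*

*Proof.* Bernstein's inequality gives $\mathbb P(\Lambda>x)\le2e^{-x}$. Hence $\mathbb Ee^{\Lambda/2}\le1+\int_0^\infty e^{-x/2}\,dx=3$. ∎

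**Lemma 5 (Hellinger Bounds).** *If $|f|\le\gamma$, then*
$$|(P-P')f|\le\sqrt{8D(P,P')\,Pf^2}+2\gamma D(P,P').$$
*If $\hat P$ is the empirical law of $m$ independent draws from a law $P$ on $S$ points, then $D(\hat P,P)\le(S+\log(1/\delta))/m$ with probability at least $1-\delta$.*

*Proof.* Put $d=\sqrt P-\sqrt{P'}$. Then $P-P'=2d\sqrt P-d^2$ and $\sum d^2=2D(P,P')$, so Cauchy–Schwarz gives the first claim. For the second, Theorem I.3 of Agrawal (2020) states that $\mathbb E\exp(x\,\mathrm{KL}(\hat P\|P))\le(1-x/m)^{-(S-1)}$ for $0\le x<m$. Take $x=m/2$, and use $2D\le\mathrm{KL}$ and Markov's inequality. ∎

**Lemma 6 (Change of Measure).** *Suppose two instances differ only on one set of queries, each with KL divergence at most $\kappa$ from the first instance to the second. Suppose an algorithm stops almost surely under both and makes $\tau'$ such queries. Let an event determined by its output have probabilities $x$ and $y$ under the two instances. Then, with the expectation taken under the first instance,*
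$$\kappa\,\mathbb E\tau'\ge x\log(1/y)-\log2\qquad\text{and}\qquad1-x+y\ge\tfrac12e^{-\kappa\mathbb E\tau'}.$$

*Proof.* Lemma 1 of Kaufmann et al. (2016) gives $\kappa\,\mathbb E\tau'\ge\mathrm{kl}(x,y)$, the divergence between Bernoulli laws. The first claim follows because the binary entropy is at most $\log2$. The second follows from the Bretagnolle–Huber inequality. ∎

**Lemma 7 (Two Classical Theorems).**

*(i) (Bronshtein, 1976.) For $\gamma\in(0,1]$, the convex $1$-Lipschitz functions $[0,1]\to[0,1]$ have a $\gamma$-net in the supremum norm of size at most $\exp(C\gamma^{-1/2})$.*

*(ii) (Fan, 1953.) Let $\{F_p\}$ be a family of continuous convex functions on a compact convex subset of a Euclidean space, and let $b\in\mathbb R$. If every finite convex combination of the $F_p$ has minimum at most $b$, then some point satisfies $F_p\le b$ for all $p$.*
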